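# What Neighboring Coefficients Are Worth: Shrinkage Estimation on a Graph

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider the estimation of $N$ normal means when each mean must be estimated from its own observation and those of its neighbors in a graph. The overlapping windows of Cai and Silverman are the motivating example. We show that the price of a small risk at zero is set by the independence number $\alpha$ of the graph. For any sequence of graphs, risk $o(N)$ at zero is compatible with maximum risk $N+o(N)$ if and only if $\alpha=o(N)$. If the risk at zero is at most $Ne^{-t}$, the best maximum risk is asymptotic to $2t\alpha$, provided $t\alpha/N$ dominates the logarithms of $t$ and of the largest degree.

For wavelet estimation we find the exact asymptotic minimax risk among all adaptive rules that use a given window within each level. This holds over sufficiently smooth Besov bodies with $p\le2$, for windows too short to give the unrestricted minimax rate. The risk is an explicit function of a packing density, which for large round windows is that of sphere packing. For fixed windows it is attained by NeighCoeff with a level-dependent threshold.

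We also prove that Stein's phenomenon occurs on a graph if and only if the graph contains a triangle. On vertex-transitive graphs, the regret in shrinking by a fixed factor toward an unknown common mean has the order of the Lovász number.

**Keywords:** Adaptivity; Block Thresholding; Independence Number; James–Stein Estimator; Lovász Number; Sphere Packing; Wavelet.

**AMS Subject Classification:** Primary 62C20, 62G08; Secondary 62C15, 05C69.

## 1 Introduction

Suppose that we observe

$$y_i=\theta_i+z_i,\qquad i=1,\dots,N, \tag{1}$$

where the $z_i$ are independent standard normal variables, and wish to estimate $\theta$ under the risk $R(\hat\theta,\theta)=E_\theta\|\hat\theta-\theta\|^2$. In wavelet regression the $y_i$ are the standardized empirical coefficients at one resolution level.

Hall, Kerkyacharian and Picard [12] and Cai [5] showed that thresholding in disjoint blocks can remove the logarithmic loss of term-by-term thresholding. Cai and Silverman [7] let the blocks overlap, so that a coefficient is judged by a window around it. They proved upper bounds on rates of convergence and reported very good numerical results, the best of them for a window of only three coefficients. Their work raises a general question. How well can *any* rule perform with a given system of neighborhoods, and which feature of the system decides this?

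Earlier lower bounds concern the amount of pooling. Cai [6] proved that separable rules cannot be rate adaptive and that pooling of order $\log n$ is necessary. Efromovich [10] gave lower bounds for blockwise rules in the absence of signal. When whole levels are pooled, Zhang [19] showed that the exact minimax risk of Donoho and Johnstone [9] can be attained adaptively.

For overlapping neighborhoods, a count of neighbors does not answer the question. On the complete bipartite graph with equal parts, every coordinate sees half of the data. Yet we shall see that no rule there dominates $y$, and that every rule with risk $o(N)$ at zero has maximum risk of larger order than $N$. On some graphs with no three mutual neighbors, by contrast, risk $o(N)$ at zero costs nothing to first order.

In this paper we allow an arbitrary graph and arbitrary measurable rules. The main finding is that the price of adaptation is governed by the *independence number* of the graph. The least favorable signals are packings of spikes, no two of which see each other. Block methods pay for the number of blocks, which can be much larger. A similar contrast between independent sets and clique covers is known in online learning with side observations; see Mannor and Shamir [17] and Alon et al. [1].

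Two procedures are defined in Section 2. Section 3 gives the results for general graphs, including upper and lower bounds at each individual signal. Section 4 derives exact asymptotic risks for wavelet estimation with short windows over Besov bodies with $p\le2$. Section 5 shows that two other kinds of gain depend on other features of the graph, namely its triangles and its Lovász number. Proofs are in Section 6.

## 2 The estimation methods

### 2.1 Notation and conventions

Let $G$ be an undirected graph on $\{1,\dots,N\}$. Let $B_i$ consist of $i$ and its neighbors, and put $D=\max_i|B_i|$. A rule is *local* if each $\hat\theta_i$ is a measurable function of $y_{B_i}=(y_j)_{j\in B_i}$. The independence number $\alpha$ is the largest size of a set containing no two adjacent vertices.

A *block* is a set of mutually adjacent vertices. Fix a partition into blocks. Call two blocks adjacent if they are equal or are joined by an edge, and let $K$ be the largest number of blocks adjacent to any one block. The partition into singletons is always available and has $K=D$.

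For $t\ge1$, set $\Lambda=\max(D,t)$ and

$$\kappa(k)=56\,k\log(e\Lambda/k),\qquad 0\le k\le\Lambda,$$

with $\kappa(0)=0$. This function is increasing and concave, and hence subadditive. Define

$$Q_i=\|\theta_{B_i}\|^2,\qquad H_t(\theta)=\sum_i\theta_i^2\,1\{Q_i\le2t\},$$

$$I_b=\min_{S\subseteq b}\{\|\theta_{b\setminus S}\|^2+\kappa(|S|)\},\qquad I(\theta)=\sum_bI_b .$$

We call $H_t(\theta)$ the *hidden energy*. The quantity $I(\theta)$ is the usual benchmark for penalized subset selection within blocks.

Throughout, $\delta\in(0,1)$, and $C_\delta$ denotes a constant depending only on $\delta$. For Besov bodies, constants may also depend on the body, the dimension and the norm defining the window.

### 2.2 The NeighScan and NeighWeight procedures

The **NeighScan** estimator with parameter $t$ is computed as follows.

1. In each block $b$, let $\hat S_b$ maximize $\|y_S\|^2-\kappa(|S|)$ over $S\subseteq b$.

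2. For each $i$, scan the whole neighborhood:
$$T_i=\max_{S\subseteq B_i}\{\|y_S\|^2-\kappa(|S|)\}.$$

3. For $i\in b$, set $\hat\theta_i=y_i$ if $i\in\hat S_b$ and $T_i>2t$. Otherwise set $\hat\theta_i=0$.

Both maximizations require only sorting. Step 1 is the model selection rule of Birgé and Massart [3]. The use of a larger window to decide about a smaller block comes from [7].

The **NeighWeight** estimator is

$$\hat\theta_i=y_i\,1\Big\{\sum_{j\in B_i}w_{ij}(y_j^2-1)>16t\Big\},$$

where the weights depend only on $G$ and are supplied by Lemma 3.

**Remark 1:** The constants 56 and 16 are chosen for convenience in the proofs, and we make no claims about performance in small samples. The weights are obtained by an existence argument.

## 3 Optimality on an arbitrary graph

### 3.1 Global properties

An adaptive estimator must have a very small risk when there is no signal. As in Bickel's study of a single mean [2], we impose this as a constraint and define

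$$R_t(G)=\inf\Big\{\sup_\theta R(\hat\theta,\theta):\ \hat\theta\text{ local},\ R(\hat\theta,0)\le Ne^{-t}\Big\}.$$

**Theorem 1** *For every graph and every $t\ge1$,*

$$2(1-\delta)t\alpha-C_\delta N\ \le\ R_t(G)\ \le\ 2(1+\delta)t\alpha+C_\delta N\log(e\Lambda). \tag{2}$$

*Moreover, whatever the degrees,*

$$R_t(G)\le N+148\,t\sqrt{N\alpha}. \tag{3}$$

Thus $R_t(G)\sim2t\alpha$ whenever $t\alpha/\{N\log(e\Lambda)\}\to\infty$. The upper bound in (2) is achieved by NeighScan, and (3) by NeighWeight. The lower bound in (2), together with (3) for slowly increasing $t$, gives a dichotomy.

**Corollary 1** *Consider any sequence of graphs. If $\alpha/N\to0$, there are local rules with risk $o(N)$ at zero and maximum risk $N+o(N)$. If $\alpha/N$ is bounded away from zero, then all local rules with risk $o(N)$ at zero satisfy $N^{-1}\sup_\theta R(\hat\theta,\theta)\to\infty$.*

**Remark 2:** A rule that works on disjoint blocks is local for a graph whose independence number is the number of blocks. Erdős [11] showed that there are triangle-free graphs with $\alpha=o(N)$. Every partition of such a graph has at least $N/2$ blocks, so overlap improves on blocking by an unbounded factor.

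This comparison fixes which coefficients are neighbors. If only their number is fixed, then $\alpha\ge N/D$, with equality for disjoint blocks of size $D$.

### 3.2 Adaptation to individual signals

The next theorem identifies the part of each signal that a local rule must lose.

**Theorem 2** *Let $G$ be any graph, with any partition into blocks, and let $t\ge1$.*

*(a) For every $\theta$, NeighScan satisfies*

$$R(\hat\theta,\theta)\le H_{(1+\delta)t}(\theta)+C_\delta K\,I(\theta)+C_\delta Ne^{-(1-\delta)t}. \tag{4}$$

*(b) Let $\tilde\theta$ be any local rule and $v_i=E_0\tilde\theta_i^2$. For every $\theta$,*

$$R(\tilde\theta,\theta)\ge(1-\delta)H_{(1-\delta)t}(\theta)-C_\delta\sum_i\min\{\theta_i^2,\ 1+e^{(1-\delta/2)t}v_i\}. \tag{5}$$

If all $v_i\le e^{-t}$, the sum in (5) is at most $2I(\theta)$. Every such rule therefore loses the hidden energy, and NeighScan loses nothing more, apart from the stated remainders and a small relative change in $t$. The competing rule may even be chosen with knowledge of $\theta$.

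## 4 Exact risks in wavelet estimation

Consider the white noise model $dY=f\,dx+n^{-1/2}dW$ on $[0,1]^d$, with a periodized orthonormal wavelet basis. After multiplication by $\sqrt n$ the empirical coefficients follow (1), and the mean integrated squared error is $n^{-1}R(\hat\theta,\theta)$. Level $j$ has $N_j=(2^d-1)2^{jd}$ coefficients, whose vector of means we denote by $\theta_{(j)}$.

Fix a norm on $\mathbb R^d$ and radii $r_n\ge0$ with $1+r_n=n^{o(1)}$. The *window* is the set of $k\in\mathbb Z^d$ with norm at most $r_n$, and $D$ is its size. Two coefficients are neighbors if they have the same level and orientation and their positions differ, modulo $2^j$, by an element of the window.

The *packing density* $\rho$ is the supremum of the upper densities of subsets of $\mathbb Z^d$ whose points are more than $r_n$ apart. It is $1$ for term-by-term rules, $1/2$ for the three-point window of NeighCoeff, and $1/4$ for a $3\times3$ window.

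For smoothness $\beta>0$, put $s=\beta+d/2-d/p$ and define the Besov body

$$\Theta=\Big\{\theta:\ \big\|(2^{js}\|\theta_{(j)}\|_p)_j\big\|_q\le M\sqrt n\Big\}.$$

Its unrestricted minimax rate is $\nu_n=n^{-2\beta/(2\beta+d)}$; see [9].

Call a sequence of estimators *adaptive* if its mean integrated squared error at $f=0$ is at most $n^{-1+o(1)}$. This is a weak requirement. It holds for any estimator that comes within a factor $n^{o(1)}$ of the minimax rate for arbitrarily large $\beta$.

Let $j_0\ge2$ be the least integer such that $2^{j_0}>4\|k\|_\infty$ throughout the window, and let $J$ be the least integer with $2^{Jd}\ge n$. Our estimators keep the scaling coefficients and the levels below $j_0$, and discard the levels $j\ge J$. At the other levels NeighScan uses $t=\log N_j$. Its blocks are the largest dyadic cubes of indices with diameter at most $r_n$.

Write $\lambda_j=2\log N_j$ and define

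$$P_n(\rho)=\frac1n\sup\Big\{\sum_{j=j_0}^{J-1}\min\big(\rho N_j\lambda_j,\ \lambda_j^{1-p/2}A_j^p\big):\ A_j\ge0,\ \|(2^{js}A_j)_j\|_q\le M\sqrt n\Big\}. \tag{6}$$

**Theorem 3** *Let $0<p\le2$, $0<q\le\infty$, $M>0$ and $s>\beta d/(2\beta+d)$. Then $P_n(\rho)\asymp\nu_n\Gamma_n$, where*

$$\Gamma_n=\{(\log n)^\beta/D^s\}^{2/(2\beta+d)}.$$

*(a) Every adaptive local estimator satisfies*

$$\sup_\Theta n^{-1}R(\tilde\theta,\theta)\ge(1-o(1))P_n(\rho).$$

*(b) NeighScan is adaptive, and for each $\delta$ and all large $n$,*

$$\sup_\Theta n^{-1}R(\hat\theta,\theta)\le(1+\delta)P_n(\rho)+C_\delta\nu_n .$$

*Hence, if $\Gamma_n\to\infty$, the exact asymptotic minimax risk among adaptive local estimators is $P_n(\rho)$. NeighScan attains it without knowledge of $(\beta,p,q,M)$.*

*(c) If the window is fixed, the same is true of the NeighCoeff rule*

$$\hat\theta_i=\big(1-\lambda_j/\|y_{B_i}\|^2\big)_+\,y_i.$$

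The condition on $s$ holds whenever $\beta\ge d/p$. Part (c) says that, once its threshold $2\log n$ is replaced by $2\log N_j$, NeighCoeff has the smallest asymptotic maximum risk of all adaptive rules using the same three coefficients.

For $d=1$, $p<2$ and $D\asymp\log n$, the factor $\Gamma_n$ is the logarithmic factor in Theorem 2 of [7]. That factor is therefore unavoidable for such windows, and (6) gives its best constant. We do not determine the constant when $\Gamma_n$ stays bounded or when $p>2$.

Let $\Delta$ be the greatest density of a packing of $\mathbb R^d$ by translates of the unit ball of the norm.

**Corollary 2** *Under the conditions of Theorem 3, suppose that $r_n\to\infty$ and $\Gamma_n\to\infty$. Then $\rho\sim2^d\Delta/D$. Every adaptive estimator that works on disjoint blocks of mutual neighbors has maximum risk at least $(1-o(1))P_n(\rho/\Delta)$. If $q=\infty$ and $\Delta<1$, then*

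$$\liminf P_n(\rho/\Delta)/P_n(\rho)>1.$$

For round windows, $\Delta$ is the sphere-packing constant, which is $\pi/\sqrt{12}$ in the plane. In the setting of the corollary with $q=\infty$, sliding discs are strictly better than all disjoint blocks of the same diameter. They are also better than sliding squares of the same area, since a window is more useful the worse it packs.

## 5 Two other gains from neighbors

### 5.1 Stein's phenomenon

The shrinkage factor in [7] is modeled on the James–Stein estimator, so it is natural to ask when a local rule can dominate $y$.

**Theorem 4** *A local rule dominating $y$ exists if and only if $G$ contains a triangle. If there is no triangle, then $y$ is, up to null sets, the only local rule with risk at most $N$ everywhere.*

The graph of NeighCoeff on four or more coefficients is a cycle without triangles, so no rule based on that window dominates $y$. A window of five coefficients does allow domination. The proof also covers neighborhoods that are not symmetric, where the condition is that some three indices all see one another.

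### 5.2 Learning a common parameter

Empirical Bayes methods use the other coordinates to learn a parameter shared by all of them. Two standard benchmarks are

$$O_\omega(\theta)=N\omega^2+(1-\omega)^2\|\theta-\bar\theta\mathbf 1\|^2,\qquad O_{JS}(\theta)=\frac{N\|\theta\|^2}{N+\|\theta\|^2}.$$

The first is the risk of the oracle $\bar\theta+\omega(y_i-\bar\theta)$, where $\bar\theta$ is the average of the means and $\omega\in(0,1)$ is fixed. The second is the risk of the best multiple of $y$. The corresponding regrets are

$$\mathrm{Reg}_\bullet(G)=\inf_{\hat\theta\text{ local}}\ \sup_\theta\{R(\hat\theta,\theta)-O_\bullet(\theta)\}.$$

Let $\vartheta$ be the Lovász number of $G$ [15]. It lies between $\alpha$ and the least number of blocks in a partition.

**Theorem 5** *There is an absolute constant $c>0$ such that, for every graph,*

$$\omega(1-\omega)\,\vartheta^2/N\le\mathrm{Reg}_\omega(G)\le(1-\omega^2)\,\vartheta,\qquad \mathrm{Reg}_{JS}(G)\ge c\,\vartheta^2/N .$$

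*If $G$ is vertex-transitive, both lower bounds hold with $\vartheta$ in place of $\vartheta^2/N$.*

In particular, $\mathrm{Reg}_\omega(G)=o(N)$ if and only if $\vartheta=o(N)$. This condition is also necessary for matching the James–Stein oracle, though we do not claim that it is sufficient there.

There are graphs with $\alpha=o(N)$ and $\vartheta\asymp N$ [13]. On these graphs, removing pure noise is free to first order, but the ideal linear risk cannot be matched. For disjoint blocks, $\alpha$ and $\vartheta$ both equal the number of blocks, so the distinction arises only with overlap.

## 6 Proofs

### 6.1 Preliminary lemmas

Projecting $y_S$ on the direction of $\theta_S$ gives, for $u>0$,

$$P(\|y_S\|\le\|\theta_S\|-u)\le e^{-u^2/2}. \tag{7}$$

The first lemma is known. It is a weighted form of the Caro–Wei bound, used in [17] and [1], together with the inequality of Motzkin and Straus [18]. Write $x(B)=\sum_{j\in B}x_j$.

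**Lemma 1** *For $x\ge0$,*

$$\sum_{i:x_i>0}\frac{x_i}{x(B_i)}\le\alpha,\qquad\Big(\sum_ix_i\Big)^2\le\alpha\sum_ix_i\,x(B_i).$$

*Proof.* Give the vertices independent exponential clocks with rates $x_i$. Vertex $i$ rings first in $B_i$ with probability $x_i/x(B_i)$, and the vertices that do so form an independent set. This proves the first inequality. The second follows by Cauchy–Schwarz. ∎

Since $Q_i\ge\theta_i^2$, it follows that for $0<p\le2$,

$$H_t(\theta)\le\sum_i\theta_i^2\min(1,2t/Q_i)\le\min\{2t\alpha,\ (2t)^{1-p/2}\|\theta\|_p^p\}. \tag{8}$$

**Lemma 2** *For $|A|\le D$, let $Z(A)=\max_{S\subseteq A}\{\|z_S\|^2-\kappa(|S|)/4\}$. Then $P(Z(A)>u)\le e^{-u/4}$ for all $u\ge0$, and $P(Z(A)>u)\le e^{-u/2}$ for $0\le u\le4\Lambda$.*

*Proof.* Fix $1\le k\le|A|$ and put $\ell=\log(e\Lambda/k)\ge1$. There are at most $e^{k\ell}$ subsets of size $k$. For $0<\gamma\le1/2$, Chernoff's bound gives

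$$P(\chi^2_k>u+14k\ell)\le\gamma^{-k/2}\exp\{-(1-\gamma)u/2-3.5k\ell\}.$$

Take $\gamma=1/2$ for the first claim and $\gamma=k/(2\Lambda)$ for the second. In both cases $\gamma^{-k/2}\le e^{k\ell/2}$, and in the second $\gamma u/2\le k\ell$. The subsets of size $k$ thus contribute at most $e^{-k}$ times the claimed bound. Now sum over $k$. ∎

The next lemma is what removes the degree from (3).

**Lemma 3** *There are vectors $w_i\ge0$, supported on $B_i$ and with $\|w_i\|\le1$, such that for all $x\ge0$ and $L>0$,*

$$\sum_{i:\langle w_i,x\rangle\le L}x_i\le4L\sqrt{N\alpha}.$$

*Proof.* It suffices to find weights such that

$$\sum_ix_i(1-\langle w_i,x\rangle)_+\le\sqrt{N\alpha}\quad\text{for all }x\ge0, \tag{9}$$

and then to apply (9) to $x/(2L)$.

The permitted weights form a compact convex set, and the left side of (9) is continuous and convex in them. By compactness we need only treat finitely many $x$. By the minimax theorem it is then enough, for each finitely supported random vector $x\ge0$, to find weights for which (9) holds in expectation.

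Write $a_+=\max_{0\le h\le1}ha$ and apply the minimax theorem again. For each $i$,

$$\min_{w_i}E\,x_i(1-\langle w_i,x\rangle)_+=\max_{h_i}\,(p_i-\|\mu_i\|).$$

Here $h_i$ ranges over functions of $x$ with values in $[0,1]$, and

$$p_i=E\,h_i(x)x_i,\qquad\mu_{ij}=E\,h_i(x)x_ix_j\quad(j\in B_i).$$

Choose maximizing functions $h_i$. Comparison with $h_i=0$ shows that $\|\mu_i\|\le p_i$.

Let $x'$ be an independent copy of $x$, and set $u_i=h_i(x)x_i\,h_i(x')x_i'$. Then $Eu_i=p_i^2$, and $Eu_iu_j\le\mu_{ij}^2$ for $j\in B_i$. Jensen's inequality and Lemma 1 give

$$\Big(\sum_ip_i^2\Big)^2\le E\Big(\sum_iu_i\Big)^2\le\alpha\sum_i\|\mu_i\|^2\le\alpha\sum_ip_i^2 .$$

Hence $\sum p_i^2\le\alpha$, and the sum of the minima is at most $\sum p_i\le\sqrt{N\alpha}$. ∎

### 6.2 Proof of Theorem 2

**Part (a).** Fix a block $b$, and let $S_b^*$ attain $I_b$. Abbreviate $S^*=S^*_b$, $\hat S=\hat S_b$ and $Z=Z(b)$. The definition of $\hat S$ gives

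$$\|y_{S^*\setminus\hat S}\|^2+\kappa(|\hat S|)\le\|y_{\hat S\setminus S^*}\|^2+\kappa(|S^*|)\le2I_b+2\|z_{\hat S}\|^2\le2I_b+2Z+\tfrac12\kappa(|\hat S|).$$

Consequently

$$\|y_{S^*\setminus\hat S}\|^2\le2(I_b+Z),\qquad\kappa(|\hat S|)\le4(I_b+Z),\qquad\|z_{\hat S}\|^2\le I_b+2Z.$$

Since $\|z_{S^*}\|^2\le I_b/4+Z$, we also have

$$\|\theta_{b\setminus\hat S}\|^2\le I_b+2\|y_{S^*\setminus\hat S}\|^2+2\|z_{S^*}\|^2\le6(I_b+Z).$$

The loss $L_b$ on the block therefore satisfies

$$L_b\le8(I_b+Z)+\sum_{i\in\hat S}\theta_i^2\,1\{T_i\le2t\}. \tag{10}$$

If $T_i\le2t$ for some $i\in b$, then $\|y_{\hat S}\|^2\le2t+\kappa(|\hat S|)$, because $b\subseteq B_i$. In that case $\|\theta_{\hat S}\|^2\le4t+12(I_b+Z)$. So in every case

$$L_b\le4t+20(I_b+Z). \tag{11}$$

Let $I_b^+$ be the sum of $I_{b'}$ over the blocks $b'$ adjacent to $b$. Then $\sum_bI_b^+\le KI(\theta)$, and $EZ\le4$ by Lemma 2. We distinguish three cases.

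*The case $I_b^+>\max(1,\delta t/2)$.* Here (11) gives $EL_b\le C_\delta I_b^+$.

*The case $1<I_b^+\le\delta t/2$.* Take $i\in b$ with $Q_i>2(1+\delta)t$, and let $S=B_i\cap\bigcup_{b'}S^*_{b'}$. Then $\|\theta_S\|^2\ge Q_i-I_b^+$, and $\kappa(|S|)\le I_b^+$ by subadditivity. On the event $T_i\le2t$ we therefore have

$$\|y_S\|^2\le\frac{1+\delta/4}{1+\delta}\,Q_i,\qquad\text{whereas}\qquad\|\theta_S\|^2\ge\frac{1+3\delta/4}{1+\delta}\,Q_i .$$

The two norms differ by at least $\delta\sqrt{Q_i}/8$. By (7) and $Q_i\ge\|\theta_b\|^2$, all such $i$ together contribute at most

$$\|\theta_b\|^2\exp(-\delta^2\|\theta_b\|^2/128)\le C_\delta$$

to the expectation of the sum in (10). Thus

$$EL_b\le\sum_{i\in b}\theta_i^2\,1\{Q_i\le2(1+\delta)t\}+C_\delta I_b^+ .$$

*The case $I_b^+\le1$.* Since $\kappa(1)>1$, we have $I_{b'}=\|\theta_{b'}\|^2$ for each adjacent block, and so $Q_i\le1$ for $i\in b$. The inequality

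$$\|y_S\|^2\le(1+\delta/2)\|z_S\|^2+(1+2/\delta)\|\theta_S\|^2$$

shows that $T_i\le(1+\delta/2)Z(B_i)+3/\delta$. Let $F$ be the event that $T_i>2t$ for some $i\in b$. Lemma 2 gives $P(F)\le C_\delta|b|e^{-(1-\delta/2)t}$. Also $L_b\le I_b+(I_b+2Z)1_F$, and

$$EZ1_F\le4tP(F)+E(Z-4t)_+\le C_\delta|b|e^{-(1-\delta)t}.$$

Adding the bounds over all blocks proves (4).

**Part (b).** We use the two-point method of Lepski [14] and Brown and Low [4] within each neighborhood. Suppose that $0<Q_i\le2(1-\delta)t$. Under $\theta$, the log likelihood ratio of $y_{B_i}$ against the zero signal is $N(Q_i/2,Q_i)$. Let $F$ be the event that it is at most $(1-\delta/2)t$. Then

$$P_\theta(F^c)\le e^{-\delta^2t/16},\qquad E_\theta\tilde\theta_i^21_F\le e^{(1-\delta/2)t}v_i .$$

Since $(\tilde\theta_i-\theta_i)^2\ge(1-\delta)\theta_i^2-\tilde\theta_i^2/\delta$ and $\theta_i^2\le2t$, integration over $F$ gives

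$$E_\theta(\tilde\theta_i-\theta_i)^2\ge(1-\delta)\theta_i^2-C_\delta\big(1+e^{(1-\delta/2)t}v_i\big).$$

The left side is nonnegative, so the subtracted term can be replaced by its minimum with $\theta_i^2$. Summing over these $i$ gives (5). ∎

### 6.3 Proof of Theorem 1

**The lower bound.** Let $\theta_i^2=2(1-\delta)t$ on a largest independent set, and $\theta_i=0$ elsewhere. Then $H_{(1-\delta)t}(\theta)=2(1-\delta)t\alpha$, and the sum in (5) is at most $2N$. Replacing $\delta$ by $\delta/2$ gives the result.

**The upper bound in (2).** Use NeighScan with singleton blocks. Its risk is at most

$$N+\sum_i\theta_i^2\,P\big(y_i^2\le\kappa(1)\text{ or }T_i\le2t\big).$$

Let $A=\{i:\theta_i^2>4\kappa(1)/\delta\}$. Indices outside $A$ contribute at most $4N\kappa(1)/\delta$. For $i\in A$, (7) gives

$$\theta_i^2P(y_i^2\le\kappa(1))\le\theta_i^2e^{-\theta_i^2/8}\le3.$$

For $i\in A$, put $S=B_i\cap A$, so that $\kappa(|S|)\le|S|\kappa(1)\le\delta\|\theta_S\|^2/4$. If $\|\theta_S\|^2>2(1+\delta)t$, then $T_i\le2t$ implies $\|y_S\|^2\le(1-\delta/4)\|\theta_S\|^2$. Hence $\theta_i^2P(T_i\le2t)\le C_\delta$ by (7). The remaining indices in $A$ have total energy at most $2(1+\delta)t\alpha$, by (8) applied to $\theta1_A$.

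The maximum risk is thus at most $2(1+\delta)t\alpha+C_\delta N\log(e\Lambda)$. By (4), the constraint at zero holds once $t$ is replaced by $(t+C_\delta)/(1-\delta)$. Since $\delta$ is arbitrary, (2) follows.

**The bound (3).** Let $U_i=\sum_jw_{ij}(y_j^2-1)$ and $m_i=\sum_jw_{ij}\theta_j^2$. The chi-squared moment generating functions, with $\|w_i\|\le1$, give

$$E_0e^{U_i/4}\le e^{1/8},\qquad E_\theta e^{-U_i/2}\le e^{(1-m_i)/4}.$$

By the first bound and Cauchy–Schwarz, each coordinate of NeighWeight has risk at most $\sqrt3\,e^{1/16-2t}\le e^{-t}$ at zero. By the second, $P_\theta(U_i\le16t)\le\phi(m_i)$, where

$$\phi(m)=\min\{1,e^{(32t+1-m)/4}\}.$$

Lemma 3 with $x_i=\theta_i^2$ now yields

$$R(\hat\theta,\theta)-N\le\sum_i\theta_i^2\phi(m_i)=\int_0^\infty\sum_{i:m_i\le L}\theta_i^2\,|\phi'(L)|\,dL\le4\sqrt{N\alpha}\int_0^\infty\phi(L)\,dL .$$

The last integral equals $32t+5\le37t$. ∎

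### 6.4 Proofs of Theorem 3 and Corollary 2

Let $m$ be the size of the dyadic blocks. Then $m\asymp D$, $K=O(1)$ and $1/D\le\rho\le1/m$.

Let $\alpha_j$ be the independence number at level $j$. Periodic extension of an independent set shows that $\alpha_j\le\rho N_j$. Conversely, by averaging, a separated subset of $\mathbb Z^d$ of density close to $\rho$ has at least that density in some cube of side $2^j-2^{j_0}$. This cube can be placed on the torus without creating new adjacencies. Hence $\alpha_j\sim\rho N_j$ uniformly over $N_j\ge n^c$, for any $c>0$.

Put $N_*=n\nu_n=n^{d/(2\beta+d)}$. Every sequence permitted in (6) satisfies

$$A_j^p\le CN_*(N_j/N_*)^{-sp/d}. \tag{12}$$

The first entry of the minimum in (6) grows geometrically, and the bound (12) decreases geometrically. With $\lambda_j$ replaced by its upper bound $C\log n$, the two entries balance at a level where $N_j=N_*n^{o(1)}$, and there both have order $N_*\Gamma_n$. Summing on either side gives $nP_n(\rho)\le CN_*\Gamma_n$. Using that level alone gives the reverse inequality.

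**Part (a).** Fix $\delta$ and a small $\varepsilon>0$, and take $(A_j)$ attaining (6). By (12), the levels with $N_j/N_*\notin[n^{-\varepsilon},n^\varepsilon]$ contribute $o(nP_n(\rho))$.

At each of the other levels, place

$$k_j=\min\big(\alpha_j,\ \lfloor A_j^p\lambda_j^{-p/2}\rfloor\big)$$

coefficients of squared size $(1-\delta)\lambda_j$ on an independent set. Set all remaining coefficients to zero. The resulting $\theta$ lies in $\Theta$.

Adaptivity means that $\sum_iv_i\le n^{o(1)}$. So (5), with $t=\log N_j$, bounds the risk at level $j$ from below by

$$(1-\delta)^2\lambda_jk_j-C_\delta k_j-N_j^{1-\delta/2}n^{o(1)}.$$

If $\varepsilon$ is small enough, the last terms sum to $o(nP_n(\rho))$. Also $\lambda_j\to\infty$ at these levels, and $\sum_j\lambda_jk_j\sim nP_n(\rho)$. Let $n\to\infty$ and then $\delta\to0$.

**Part (b).** We may assume that $\delta<d/(2\beta+d)$. The coarse levels contribute $n^{o(1)}$ to $R$. The discarded levels contribute at most $Cn^{1-2s/d}$, which is $o(N_*)$ by the condition on $s$.

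At the other levels apply (4). Its last terms sum to at most $C_\delta n^\delta=o(N_*)$. Taking $\theta=0$ and $\delta$ arbitrarily small proves adaptivity. By (8), the hidden energies sum to at most $(1+\delta)nP_n(\rho)$.

It remains to bound $I$. Let $x_b=\sum_{i\in b}\min(\theta_i^2,1)$. The choice $S=\{i\in b:\theta_i^2>1\}$ gives $I_b\le2\kappa(x_b)$. Put $u_j=\min(1,\|\theta_{(j)}\|_p^p/N_j)$. Then $\sum_bx_b\le N_ju_j$ at level $j$, and concavity gives

$$I(\theta_{(j)})\le2(N_j/m)\,\kappa(mu_j)\le C\ell_nN_ju_j\log(e/u_j),\qquad\ell_n=\log(e+D^{-1}\log n).$$

By (12), the sum over $j$ is at most $C\ell_nN_*$. Since $s\le\beta$, we have $\Gamma_n\ge(D^{-1}\log n)^{2s/(2\beta+d)}$. Therefore $\ell_n\le\eta\Gamma_n+C_\eta$ for every $\eta>0$. Choosing $\eta$ small and renaming $\delta$ proves (b).

**Part (c).** Fix a level, and write $\lambda=\lambda_j$ and $Y_i=\|y_{B_i}\|^2$. Then

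$$(\hat\theta_i-\theta_i)^2\le(1+1/\delta)\,z_i^2\,1\{Y_i>\lambda\}+(1+\delta)\,\theta_i^2\min(1,\lambda/Y_i).$$

At most $DN_ju_j$ indices have $Q_i>1$. For the others, $Y_i>\lambda$ implies $\|z_{B_i}\|>\sqrt\lambda-1$. As $D$ is fixed, the first terms have total expectation $O(N_ju_j+N_j^\delta)$. This sums over levels to $O(N_*)$ for small $\delta$, and to $O(n^\delta)$ when $\theta=0$. In particular, the rule is adaptive.

For $Q_i>\lambda$ and $\lambda$ large, (7) gives

$$P\big(Y_i\le(1-\delta)^2Q_i\big)\le e^{-\delta^2Q_i/2}\le\delta\lambda/Q_i.$$

Thus, for all $Q_i$,

$$E\min(1,\lambda/Y_i)\le\{(1-\delta)^{-2}+\delta\}\min(1,\lambda/Q_i).$$

By (8), the expectations of the second terms sum to at most $(1+O(\delta))nP_n(\rho)$. The finitely many levels where $\lambda$ is not large have bounded risk, because $|\hat\theta_i-y_i|\le\sqrt\lambda$. Since $\Gamma_n\to\infty$ for a fixed window, (c) follows. ∎

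**Corollary 2.** Let $V_n$ be the volume of a ball of radius $r_n/2$, so that $D\sim2^dV_n$. Such balls centered on a separated set are disjoint, which gives $\rho V_n\le\Delta$. Conversely, take a nearly optimal packing by balls of radius $r_n/2+C$ and round its centers to $\mathbb Z^d$. This shows that $\rho V_n\to\Delta$.

The isodiametric inequality, which follows from the Brunn–Minkowski inequality in any norm, says that a set of diameter $r$ has at most the volume of a ball of radius $r/2$. Apply it to the union of the unit cubes centered on a block. The block then has at most $(1+o(1))V_n$ elements.

A blockwise rule is therefore local for a graph with $\alpha_j\ge(1-o(1))N_j\rho/\Delta$. The proof of (a) applies to that graph and gives the stated lower bound.

For $q=\infty$, the supremum in (6) is attained at $A_j=M\sqrt n\,2^{-js}$. At some level the ratio of the first entry of the minimum to the second lies in $[c\Delta,\Delta]$, for a constant $c>0$. The term at this level has order $nP_n(\rho)$. Replacing $\rho$ by $\rho/\Delta$ multiplies it by $1/\Delta$ and decreases no other term. ∎

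### 6.5 Proof of Theorem 4

We use Stein's theorem [20] that $y$ is admissible if and only if the dimension is at most two. If $G$ contains a triangle, apply a dominating estimator to its three coordinates and leave the others unchanged.

For the converse, call a set $A$ of vertices *good* if there are functions $g_i(y_{B_i\cap A})$, $i\in A$, not all almost everywhere zero, such that

$$\sum_{i\in A}E_\theta(z_i+g_i)^2\le|A|\quad\text{for all }\theta\in\mathbb R^A. \tag{13}$$

If some local rule other than $y$ has risk at most $N$ everywhere, then the whole vertex set is good. Let $A$ be a minimal good set, with functions $g_i$.

*If $g_i\ne0$, then $A\subseteq B_i$.* Suppose instead that $j\in A\setminus B_i$. Give $\theta_j$ the prior $N(0,\tau^2)$, keeping the other means fixed. The integrated risk of coordinate $j$ is at least $\tau^2/(1+\tau^2)$. For $l\ne j$, let $g_l^\tau$ be the average of $g_l$ over $y_j\sim N(0,1+\tau^2)$. By Jensen's inequality,

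$$\sum_{l\in A\setminus\{j\}}E_\theta(z_l+g_l^\tau)^2\le|A|-1+\frac1{1+\tau^2}\quad\text{for all }\theta\in\mathbb R^{A\setminus\{j\}}.$$

In particular, the $g^\tau$ are bounded in $L^2(P_0)$. By weak compactness and Mazur's lemma, some sequence of convex combinations, involving values of $\tau$ that tend to infinity, converges in $L^2(P_0)$ and almost everywhere. The limit is local, and by convexity and Fatou's lemma it satisfies (13) on $A\setminus\{j\}$. Its $i$th component is still $g_i$, since $g_i$ does not involve $y_j$. This contradicts minimality.

*Every $g_j$ is nonzero.* Suppose that $g_j=0$. Set $\theta_j=0$, and let $\bar g_l$ be the average of $g_l$ over $y_j\sim N(0,1)$. Then (13) becomes

$$\sum_{l\ne j}E_\theta(z_l+\bar g_l)^2+\sum_{l\ne j}E_\theta(g_l-\bar g_l)^2\le|A|-1 .$$

Minimality forces $\bar g=0$. The first sum then equals $|A|-1$, so $g=0$, a contradiction.

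The vertices of $A$ are therefore mutually adjacent. By strict convexity, $y+g/2$ dominates $y$ on $\mathbb R^A$. Stein's theorem gives $|A|\ge3$. ∎

### 6.6 Proof of Theorem 5

Call a symmetric matrix *local* if its $(i,j)$ entry vanishes for $j\notin B_i$, and let $\succeq$ denote the positive semidefinite order. We use two standard descriptions of the Lovász number [15, 16].

(L1) There is a local matrix $\Sigma$ with unit diagonal and $\Sigma\succeq\mathbf 1\mathbf 1^T/\vartheta$.

(L2) $\vartheta$ is the maximum of $\sum_i a_i$ over pairs $(a,Y)$ such that $Y\succeq aa^T$, $Y_{ii}=a_i$, and $Y_{ij}=0$ on the edges of $G$.

The following lemma supplies an overlapping substitute for averaging within blocks. Its proof adapts the entropy splitting argument of Csiszár et al. [8].

**Lemma 4** *There is a local matrix $W$ with $\mathbf 1\mathbf 1^T/N\preceq W\preceq \mathrm{Id}$ and $\operatorname{tr}W\le\vartheta$.*

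*Proof.* Let $\mathcal A$ be the set of $a\in[0,1]^N$ for which some local $Y$ has diagonal $a$ and $Y\succeq aa^T$. This set is compact and convex. If a local matrix $\Sigma$ has unit diagonal and $\Sigma\succeq uu^T$, then $(u_i^2)\in\mathcal A$, as is seen by taking $Y_{ij}=u_i\Sigma_{ij}u_j$. In particular, $\mathbf 1/\vartheta\in\mathcal A$ by (L1).

Let $a$ maximize $\sum_i\log a_i$ over $\mathcal A$, with associated matrix $Y$. The first-order condition is

$$\sum_ia_i'/a_i\le N\quad\text{for all }a'\in\mathcal A. \tag{14}$$

Set $W_{ij}=Y_{ij}/(Na_ia_j)$. Then $W\succeq\mathbf 1\mathbf 1^T/N$ and $W_{ii}=1/(Na_i)$. Taking $a'=\mathbf 1/\vartheta$ in (14) gives $\operatorname{tr}W\le\vartheta$.

If $v$ is a unit eigenvector of $W$ with eigenvalue $\lambda$, then $W\succeq\lambda vv^T$. Rescaling $W$ to unit diagonal shows that $(\lambda Na_iv_i^2)_i\in\mathcal A$. Now (14) gives $\lambda\le1$. ∎

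**The upper bound.** Take $\hat\theta=\omega y+(1-\omega)Wy$. Since

$$(\mathrm{Id}-W)^2\preceq \mathrm{Id}-W\preceq \mathrm{Id}-\mathbf 1\mathbf 1^T/N,$$

the squared bias is at most $(1-\omega)^2\|\theta-\bar\theta\mathbf 1\|^2$. Since $W^2\preceq W$, the variance is at most $N\omega^2+(1-\omega^2)\vartheta$.

**The lower bounds.** Take $(a,Y)$ optimal in (L2), and put $X=Y+\operatorname{diag}(1-a_i)$. This is a correlation matrix that vanishes on the edges, and

$$\xi:=\mathbf 1^TX\mathbf 1/N\ge\vartheta^2/N.$$

If $G$ is vertex-transitive, average $(a,Y)$ over the automorphisms, so that $a_i=\vartheta/N$, and take $X=NY/\vartheta$ instead. Then $\xi\ge\vartheta$.

Let $x\sim N(0,X)$. Each $x_i$ is independent of the whole vector of its neighbors' values.

First use the prior $\theta=\{\omega/(1-\omega)\}^{1/2}x$. The neighbors carry no information about $\theta_i$, so every local rule has integrated risk at least $N\omega$. On the other hand,

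$$EO_\omega(\theta)=N\omega-\omega(1-\omega)\xi.$$

Hence $\mathrm{Reg}_\omega(G)\ge\omega(1-\omega)\xi$.

Next let $h$ be the increasing map that takes the standard normal law to the half-normal law. Set $\theta_i=\pm h(x_i)$, with independent fair signs. Each $\theta_i$ is standard normal and independent of its neighbors, so every local rule has integrated risk at least $N/2$. Put $U=\|\theta\|^2/N$, which has mean one. The identity

$$\frac U{1+U}=\frac12+\frac{U-1}4-\frac{(U-1)^2}{4(1+U)}$$

and Cauchy–Schwarz give

$$\mathrm{Reg}_{JS}(G)\ge\frac N4\,E\frac{(U-1)^2}{1+U}\ge\frac N4\,\frac{\{E(U-1)\bar x\}^2}{E(1+U)\bar x^2}.$$

The average $\bar x$ is normal with variance $\xi/N$. Regressing $\bar x$ on each $x_i$ shows that $E(U-1)\bar x=c_1\xi/N$, where $c_1=E\,x_1h(x_1)^2>0$. A further use of Cauchy–Schwarz gives $E(1+U)\bar x^2\le4\xi/N$. Therefore $\mathrm{Reg}_{JS}(G)\ge c_1^2\xi/16$. ∎
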